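# The Fairness of Maximum Nash Social Welfare Beyond Matroids, Free Disposal and Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen and Nong showed that, for additive valuations under a matroid constraint, an allocation of maximum Nash social welfare (Max-NSW) is Pareto optimal (PO) and $1/2$-envy-free up to one item ($1/2$-EF1), provided items may be left unallocated. We extend this theorem in three directions.

First, for additive valuations under any $p$-extendible system, Max-NSW allocations are PO and $1/r_p$-EF1, where $r_1=2$ and $r_p\le 4-3/(2p^2)$. This contains the matroid theorem and beats the known factor $1/4$ for every $p\ge2$. A family of instances shows that the best factor is $1/4+\Theta(1/p^2)$. It also settles a question of Wang et al.: Max-NSW is always compatible with $1/p$-EF1 if and only if $p\ge4$.

Second, suppose that all items must be allocated and that this is feasible. For additive valuations under an arbitrary matroid, a Nash-optimal complete allocation is PO among complete allocations, $1/3$-EF1, and $(1/2-\varepsilon)$-envy-free up to $O(\varepsilon^{-5})$ items. It can fail $1/2$-EF1.

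Third, for monotone submodular valuations of curvature at most $c$ under a matroid, with unallocated items allowed, the tight EF1 factor of Max-NSW is $1/(2+c)$.

## 1 Introduction

Maximizing the product of the agents' utilities, known as the Nash social welfare, is a standard way to divide indivisible items. For additive valuations without constraints, it yields an allocation that is envy-free up to one item (EF1) and Pareto optimal (PO) [4]. In applications such as course allocation and shift scheduling, only some bundles are feasible, and part of this guarantee is lost.

Wang, Chen and Nong [16] measured the loss for two classes of constraints. Their main theorem, also obtained by Cookson, Ebadian and Shah [7], gives the tight factor $1/2$ under matroids. Under arbitrary independence systems the tight factor is $1/4$.

Between these classes lie the $p$-extendible systems [13], which include matchings and intersections of $p$ matroids. For $p\ge2$ and additive valuations, no factor above $1/4$ had been proved, and Wang et al. asked whether $1/p$ is attainable. The matroid theorem also assumes that valuations are additive and that items can be discarded (*free disposal*). We examine all three assumptions.

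### 1.1 Our Contribution

For an integer $p\ge1$, put $q=1/p^2$ and define
$$
r_p=\inf_{0<y<1}\left(\frac1y+qy+\frac{1-q}{1-y}\right),\qquad s_p=2(1-q)+2\sqrt{1-q+q^2}.
$$
Then $r_1=s_1=2$. Taking $y=1/2$ gives $r_p\le4-3q/2$, and $1-q+q^2\ge(1-q/2)^2$ gives $s_p\ge4-3q$. Table 1 lists the results.

**$p$-Extendible System Constraints (Section 3).** Our main theorem states that, for additive valuations with free disposal, every Max-NSW allocation is $1/r_p$-EF1 and PO. The case $p=1$ is the main theorem of [16]. Max-NSW guarantees no factor above $1/s_p$, even if any fixed number of items may be removed. The two bounds agree for $p=1$ and exceed $1/4$ by the same order $1/p^2$. A gap remains for $p\ge2$; for $p=2$ the factor lies between $0.276$ and $0.303$. The bounds answer the question of [16] for every $p$.

**Matroid Constraints (Section 4).** Without free disposal, the factor $1/2$ for additive valuations was known for base-orderable matroids [7]. We show that it fails for a graphic matroid on eight items. For every matroid, however, a complete Max-NSW allocation is $1/3$-EF1. Its factor approaches the optimal limit $1/2$ as more items are removed, at a rate independent of the instance. With free disposal, we extend the matroid theorem to submodular valuations of curvature at most $c$, with the tight factor $1/(2+c)$.

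**Table 1.** Fairness of Max-NSW. LB is the guarantee proved here, and UB is a factor that Max-NSW cannot exceed in the worst case. All guarantees come with PO, taken among complete allocations in rows two and three.

| Constraints | Valuations | Previous | LB | UB |
|---|---|---|---|---|
| $p$-extendible | additive | $\frac12$ for $p=1$, else $\frac14$ [16] | $\frac1{r_p}$-EF1 | $\frac1{s_p}$ |
| Matroid, complete | additive | $\frac12$ if base-orderable [7] | $\frac13$-EF1 | $\frac{10}{21}$ |
| Matroid, complete | additive | as above | $(\frac12-O(k^{-1/5}))$-EF$k$ | $\frac12$ |
| Matroid | submodular, curvature $\le c$ | $\frac12$ for $c=0$ [7,16] | $\frac1{2+c}$-EF1 | $\frac1{2+c}$ |

### 1.2 Related Work

Caragiannis et al. [4] proved the unconstrained guarantee by testing Max-NSW against transfers of single items. Wu et al. [17] obtained $1/4$-EF1 under budgets by splitting the envied bundle, and [16] extended this to independence systems. Our main proof combines these two tests, using an insertion order like that in Mestre's analysis of the greedy algorithm [13]. Barman and Suzuki [1] relax efficiency instead of fairness, and obtain EF1 with $1/2$-PO under independence systems. Mackenzie and Suzuki [12] show that exact EF1 and PO are incompatible for submodular valuations.

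Complete EF1 allocations, when complete allocations exist at all, are known under partition matroids [3] and under arbitrary matroids for identical additive valuations [2]. Cookson and Shah [8] add further cases and describe the general problem as open. Cookson et al. [7] ask whether every matroid admits a complete $1/2$-EF1 and PO allocation. We show that their rule does not always return one, and prove two relaxations. We do not decide the existence question at exactly $1/2$-EF1.

## 2 Preliminaries

An instance consists of agents $N$, items $M$, and monotone valuations $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Valuations are additive, except in Section 4.2, where they are submodular. We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$.

### 2.1 Independence Systems and Exchanges

An *independence system* $(M,\mathcal F)$ is given by a nonempty family $\mathcal F\subseteq2^M$ closed under taking subsets. Its members are called *independent*.

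**Definition 1 ($p$-extendible system [13]).** An independence system is *$p$-extendible* if, whenever $C\subseteq D\in\mathcal F$, $g\notin C$ and $C+g\in\mathcal F$, some $Y\subseteq D\setminus C$ with $|Y|\le p$ satisfies $(D\setminus Y)+g\in\mathcal F$.

The $1$-extendible systems are exactly the matroids [13]. Wang et al. call a system *strongly* $p$-extendible if any set $H$ with $C\cup H\in\mathcal F$ can be inserted into $D$ by removing at most $p|H|$ items of $D\setminus C$. The two notions coincide: insert the items of $H$ one at a time, adding each to $C$ after its insertion. (The example in [16, Lemma 5], offered to separate them, is not $2$-extendible. Take $C=\{g_1\}$, $D=\{g_1,g_3,g_4,g_7,g_8\}$ and $g=g_2$.)

Now let $A,B$ be disjoint independent sets of a matroid. As in [9], we may treat them as bases by *padding*. Restrict the matroid to $A\cup B$, add worthless free items to the smaller set until the sizes agree, and truncate to that size. Deleting the added items from an independent set leaves an independent set of the original matroid.

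For disjoint bases $A,B$, a pair $(X,Y)$ with $X\subseteq A$ and $Y\subseteq B$ is an *exchange* if $(A\setminus X)\cup Y$ and $(B\setminus Y)\cup X$ are bases. Its complement $(A\setminus X,B\setminus Y)$ is then also an exchange.

**Lemma 1 (Oki and Schwarcz [14]).** *For all $A'\subseteq A$ and $B'\subseteq B$, there is an exchange $(X,Y)$ with $X\subseteq A'$, $Y\subseteq B'$ and $|B'\setminus Y|\le|A\setminus A'|$.*

Precisely, [14, Theorem 1.6] gives an exchange $(U,V)$ with $U\supseteq A\setminus A'$, $V\supseteq B\setminus B'$ and $|V|\le|A\setminus A'|+|B\setminus B'|$, and we take its complement. The case $A'=A$ is the classical multiple exchange property: every $Y\subseteq B$ occurs in an exchange.

The *exchange graph* $G$ on $A\cup B$ has an arc $a\to b$ if $A-a+b$ is a base, and an arc $b\to a$ if $B-b+a$ is a base. We use two standard facts for $|X|=|Y|$ [15, Chapter 39]. If $(A\setminus X)\cup Y$ is a base, then the arcs from $X$ to $Y$ contain a perfect matching. If they contain exactly one, then $(A\setminus X)\cup Y$ is a base. The symmetric statements hold for $B$.

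All paths and cycles below are directed, and their weights are sums over vertices. The next lemma is familiar from weighted matroid intersection [15, Chapter 41].

**Lemma 2.** *(a) If $(X,Y)$ is an exchange, then $X\cup Y$ is partitioned by cycles of $G$.*

*(b) Let $\gamma:A\cup B\to\mathbb R$. If a cycle $Z$ has $\gamma(Z)>0$, then some exchange $(X,Y)$ has $X\cup Y\subseteq Z$ and $\gamma(X\cup Y)>0$.*

*Proof.* For (a), take a perfect matching in each direction.

For (b), let $Z'$ be a shortest cycle of positive weight using only vertices of $Z$. Its arcs form perfect matchings $N_1,N_2$ in opposite directions. It suffices to show that both are unique on the vertices of $Z'$.

Suppose $N_1'\ne N_1$ is another matching in the direction of $N_1$. The multigraph $N_1+N_1'+2N_2$ has all in- and out-degrees equal to two. Decompose it into cycles, starting with an arc of $N_1'\setminus N_1$ closed along $Z'$. This first cycle misses a vertex of $Z'$, so at most one cycle of the decomposition is spanning. The non-spanning cycles thus have total weight $\gamma(Z')$ or $2\gamma(Z')$. One of them is positive, contradicting the choice of $Z'$. ∎

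### 2.2 Fairness and Efficiency Criteria

An *allocation* $\mathcal A=(A_i)_{i\in N}$ consists of disjoint independent sets. It is *complete* if they cover $M$. Whenever we discuss complete allocations, we assume that one exists.

**Definition 2 (EF$k$).** An allocation is *$\alpha$-EF$k$* if, for all $i,j$, some $T\subseteq A_j$ with $|T|\le k$ satisfies $v_i(A_i)\ge\alpha\, v_i(A_j\setminus T)$.

**Definition 3 (PO).** An allocation is *PO* if no allocation makes some agent better off and none worse off.

**Definition 4 (Max-NSW).** Let $N^+(\mathcal A)=\{i:v_i(A_i)>0\}$. An allocation is *Max-NSW* if $|N^+(\mathcal A)|$ is maximum and $\mathcal A$ maximizes $\prod_{i\in N^+(\mathcal A)}v_i(A_i)$ among allocations with the same set $N^+$.

A *complete Max-NSW* allocation is defined in the same way within the complete allocations. For it, PO is also taken within that class, as in [7].

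**Lemma 3.** *Let $\mathcal A$ be Max-NSW under an independence system, or complete Max-NSW under a matroid, with additive or submodular valuations. Then $\mathcal A$ is PO. If $v_i(A_i)v_j(A_j)=0$, the exact EF1 condition of $i$ toward $j$ holds.*

*Proof.* A Pareto improvement either enlarges $N^+$, or preserves it and raises the product. Hence $\mathcal A$ is PO.

If $v_j(A_j)=0$ and $i$ envies $j$, swapping their bundles is a Pareto improvement. If $v_j(A_j)>0=v_i(A_i)$, choose $g\in A_j$ with $v_j(\{g\})>0$. We claim that $v_i(A_j-g)=0$. Otherwise, giving $A_j-g$ to $i$ and $g$ to $j$ enlarges $N^+$. In the complete case, the multiple exchange property distributes $A_i$ between these two bundles. ∎

In each positive result we may therefore fix agents $i\ne j$ with positive utilities and write
$$
A=A_i,\qquad B=A_j,\qquad u=\frac{v_i}{v_i(A)},\qquad w=\frac{v_j}{v_j(B)},\qquad \mu=\max_{b\in B}u(b).
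$$
Thus $u(A)=w(B)=1$. For additive valuations, the $1/r$-EF1 condition reads $u(B)\le r+\mu$.

With free disposal, we can give any independent $S\subseteq A\cup B$ to $i$ and $B\setminus S$ to $j$. Hence
$$
u(S)\,w(B\setminus S)\le1\qquad\text{for every independent }S\subseteq A\cup B. \tag{1}
$$

## 3 $p$-Extendible System Constraints

In this section valuations are additive and disposal is free. We begin with the negative result.

**Lemma 4.** *For all integers $p,k\ge1$ and every $\varepsilon>0$, there is a two-agent instance with a $p$-extendible system whose unique Max-NSW allocation is not $(1/s_p+\varepsilon)$-EF$k$.*

*Proof.* Fix a rational $r$ with $1<r<s_p$. Let $M$ be the disjoint union of sets $A$ and $B$, of sizes $\alpha$ and $\beta$, where $\beta/\alpha=(r-1)/p$. Declare $S$ independent if
$$
|S\cap A|+p|S\cap B|\le\alpha\qquad\text{or}\qquad p|S\cap A|+|S\cap B|\le\beta .
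$$

To check Definition 1, we may assume $g\notin D$ and, by symmetry, $g\in A$.

- If $D\setminus C$ contains an item of $A$, replace that item by $g$.
- If $|D\setminus C|\le p$, remove all of $D\setminus C$.
- Otherwise, replace $p$ items of $D\setminus C\subseteq B$ by $g$. The two left-hand sides change by $1-p^2\le0$ and by $0$.

Each case gives an independent set.

Agent 1 values each item of $A$ at $1/\alpha$ and each item of $B$ at $r/\beta$. Agent 2 values them at $0$ and $1/\beta$, respectively. The allocation $(A,B)$ has product $1$.

Suppose agent 1 receives a fraction $y$ of $A$ and a fraction $x$ of $B$. The product is then at most $(y+rx)(1-x)$. Under the first constraint, $y\le1-(r-1)x$, so the product is at most $1-x^2$. It equals $1$ only for $(A,B)$.

Under the second constraint, $y\le\kappa(1-x)$ with $\kappa=q(r-1)$. The product is at most
$$
\bigl(r-(r-\kappa)(1-x)\bigr)(1-x)\le\frac{r^2}{4(r-\kappa)}<1 .
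$$
The last inequality holds because $s_p$ is the unique positive root of $t^2-4(1-q)t-4q$.

So $(A,B)$ is the unique Max-NSW allocation. Agent 1 has utility $1$ and values $B$ minus any $k$ items at $r(1-k/\beta)$. Take $r$ close to $s_p$ and $\beta$ large. ∎

The positive result rests on an ordering of $B$ with two properties. Giving up a prefix of $B$ makes room for the best items of $A$. Conversely, an item of $B$ can enter $A$ at a cost controlled by its position.

List $A$ as $a_1,a_2,\dots$ in nonincreasing order of $u$, and let $X_t$ consist of the first $t$ items. For $t>|A|$, set $X_t=A$ and $u(a_t)=0$.

**Lemma 5.** *In a $p$-extendible system, $B$ can be listed as $b_1,\dots,b_\ell$ so that:*

1. *$X_t\cup\{b_s:s>pt\}$ is independent for every $t\ge0$;*
2. *for each $s$, some $Y_s\subseteq A$ satisfies $(A\setminus Y_s)+b_s\in\mathcal F$ and $u(Y_s)\le p\,u(a_{\lceil s/p\rceil})$.*

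*Proof.* We list $p$ items per round. Let $R$ be the set of unlisted items before round $t$, and assume inductively that $X_{t-1}\cup R$ is independent. If $t\le|A|$, apply Definition 1 with $C=X_{t-1}$, $D=X_{t-1}\cup R$ and $g=a_t$. List the removed items, which lie in $R$ and number at most $p$. In every round, add arbitrary items of $R$ until $p$ have been listed or none remain. This gives the first property.

For the second, let $t=\lceil s/p\rceil$. Since $s>p(t-1)$, the set $X_{t-1}+b_s$ is independent. Apply Definition 1 with $C=X_{t-1}$, $D=A$ and $g=b_s$. It removes at most $p$ items of $A\setminus X_{t-1}$, each worth at most $u(a_t)$. ∎

**Theorem 1.** *For additive valuations under a $p$-extendible system, every Max-NSW allocation is $1/r_p$-EF1 and PO.*

*Proof.* By Lemma 3, it suffices to show that $u(B)\le r_p+\mu$. Order $B$ as in Lemma 5, and put $P_s=\{b_1,\dots,b_s\}$ and $W_s=w(P_s)$.

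*Step 1: single items.* Let $d=u(b_s)-u(Y_s)\le\mu$. Inequality (1) for $(A\setminus Y_s)+b_s$ gives $(1+d)(1-w(b_s))\le1$. Thus $d\le(1+d)w(b_s)\le(1+\mu)w(b_s)$, and
$$
u(b_s)\le p\,u(a_{\lceil s/p\rceil})+(1+\mu)w(b_s).
$$
Given $s$, let $t=\lfloor s/p\rfloor$. Sum this bound over the first $pt$ items. There are at most $p-1$ other items in $P_s$, each worth at most $\mu$. Since $W_s\le1$, we obtain
$$
u(P_s)\le p^2u(X_t)+W_s+p\mu. \tag{2}
$$
For $p=1$, taking $s=\ell$ gives $u(B)\le2+\mu$, as required. Assume $p\ge2$ from now on, so that $q\le1/4$.

*Step 2: prefixes and suffixes.* Define
$$
\varphi(z)=\frac1z+qz,\qquad \psi(z)=\frac{1-q}{1-z},\qquad E=u(B)-r_p-\frac{\mu}{p}.
$$
The function $\varphi$ decreases on $(0,1]$ and $\psi$ increases on $[0,1)$. Our goal is $E\le(1-1/p)\mu$.

For $t=\lfloor s/p\rfloor$, the set $X_t\cup(B\setminus P_s)$ is independent. If $W_s>0$, then (1) gives $u(X_t)+u(B)-u(P_s)\le1/W_s$. Eliminating $u(X_t)$ by (2) yields
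$$
E\le\varphi(W_s)+(1-q)u(P_s)-r_p\qquad(W_s>0). \tag{3}
$$
Inequality (1) for $P_s$ gives
$$
(1-q)u(P_s)\le\psi(W_s)\qquad(W_s<1). \tag{4}
$$

*Step 3: choosing the prefix.* The function $\varphi+\psi$ is convex. Its derivative is $-3q<0$ at $1/2$, and at least $75/16-25/9>0$ at $3/5$. So $r_p=\varphi(y)+\psi(y)$ for some $y\in[1/2,3/5]$. Also $r_p\ge4(1-q)\ge3$.

Let $s$ be the first index with $W_s>y$. Put $x=W_{s-1}$ and $z=W_s$, and define
$$
H=\varphi(y)-\varphi(z)\ge0,\qquad K=\psi(y)-\psi(x)\ge0 .
$$
Combining (3) at $s$, (4) at $s-1$, and $u(P_s)\le u(P_{s-1})+\mu$ gives
$$
E\le(1-q)\mu-H-K. \tag{5}
$$

*Case 1: $z\le2/3$.* We have $H\ge(1-q)(z-y)/(yz)$, so
$$
\psi(z)-\psi(y)=\frac{(1-q)(z-y)}{(1-y)(1-z)}\le\frac{y}{1-y}\cdot\frac{z}{1-z}\,H\le3H .
$$
By (3) and (4) at $s$, it follows that $E\le\psi(z)-\psi(y)-H\le2H$.

*Case 2: $x\ge1/3$.* Here
$$
\varphi(x)-\varphi(y)\le\frac{y-x}{xy}=\frac1{1-q}\cdot\frac{1-x}{x}\cdot\frac{1-y}{y}\,K\le\frac83K .
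$$
By (3) and (4) at $s-1$, it follows that $E\le\varphi(x)-\varphi(y)-K\le2K$.

In both cases $E\le p(H+K)$. Adding $p$ times (5) gives $(p+1)E\le p(1-q)\mu$, which is $E\le(1-1/p)\mu$.

*Case 3: $x<1/3$ and $z>2/3$.* Then $w(b_s)>1/3$. Inequality (1) for $B-b_s$ gives $u(B-b_s)<3\le r_p$, so again $u(B)\le r_p+\mu$. ∎

We have $r_p<4$ for every $p$, while $s_1=2$, $s_2>3.3$ and $s_3>3.6$. Theorem 1 and Lemma 4 therefore give the following.

**Corollary 1.** *For additive valuations under (strongly) $p$-extendible systems, the worst-case EF1 factor of Max-NSW is $1/4+\Theta(1/p^2)$. Every instance has a $1/p$-EF1 Max-NSW allocation if and only if $p\ge4$.*

The factor $\max\{1/p,1/4\}$ is proved in [16] for identical binary valuations. A corollary in its Section 4.2 states it for additive valuations, although its conclusion lists that case as open. Lemma 4 shows that the additive statement fails for $p\le3$.

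## 4 Matroid Constraints

We now return to matroids, and relax free disposal and additivity in turn.

### 4.1 Complete Allocations

Valuations are additive in this subsection. The proof of the matroid theorem in [16] pairs up the items of two bases so that every pair can be swapped. Such a pairing is guaranteed only for base-orderable matroids. With free disposal it is unnecessary, as [7] and Theorem 1 show. Without free disposal, the conclusion itself can fail.

**Lemma 6.** *There is a two-agent instance with a graphic matroid in which no complete Max-NSW allocation is $\alpha$-EF1 for any $\alpha>10/21$.*

*Proof.* The items are the six edges of the complete graph on $\{a,b,c,d\}$, together with two parallel edges $f,f'$ from $d$ to a fifth vertex. Bundles must be forests. The values are as follows.

| | $ab$ | $bc$ | $cd$ | $ad$ | $ac$ | $bd$ | $f$ | $f'$ |
|---|---|---|---|---|---|---|---|---|
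| $v_1$ | 0 | 3 | 0 | 7 | 7 | 7 | 7 | 7 |
| $v_2$ | 0 | 0 | 0 | 24 | 17 | 17 | 0 | 0 |

In a complete allocation, each agent receives one of $f,f'$ and a spanning tree on $\{a,b,c,d\}$. Let $Y$ be agent 1's share of $\{ad,ac,bd\}$.

- The choice $Y=\emptyset$ is feasible and has product $10\cdot58=580$.
- If $Y=\{ad\}$, the product is at most $17\cdot34=578$.
- If $Y=\{ac\}$, agent 1 cannot hold $bc$, since $\{ac,bc,ab\}$ is a triangle and $\{ac,bc,cd\}$ leaves agent 2 a triangle. The product is at most $14\cdot41=574$. The case $Y=\{bd\}$ is symmetric.
- If $|Y|=2$, the product is at most $24\cdot24=576$. If $|Y|=3$, it is $0$.

So every optimum has $Y=\emptyset$. Agent 1 has utility $10$ and values the other bundle at $21$ after any one item is removed. ∎

For the positive results, pad $A$ and $B$ to bases. Every exchange $(X,Y)$ yields another complete allocation, so in place of (1) we have
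$$
\bigl(1+u(Y)-u(X)\bigr)\bigl(1-w(Y)\bigr)\le1. \tag{6}
$$

**Theorem 2.** *For additive valuations under any matroid, every complete Max-NSW allocation is $1/3$-EF1 and PO among complete allocations.*

*Proof.* Suppose that $u(B)>3+\mu$. Among the sets $Y\subseteq B$ with $w(Y)\ge1/2$, choose one minimizing $w(Y)$ and then $|Y|$. Write $w(Y)=1/2+\delta$, and take an exchange $(X,Y)$ by Lemma 1. Applying (6) to its complement gives
$$
u(B\setminus Y)+u(X)\le1/w(Y)\le2. \tag{7}
$$
Hence $u(Y)>1+\mu$, and so $(|Y|-1)\mu>1$.

For $b\in Y$, minimality gives $w(Y-b)<1/2$. Thus $(B\setminus Y)+b$ has weight above $1/2$, and hence at least $w(Y)$. This means $w(b)\ge2\delta$. Summing over $Y$ gives $4\delta(|Y|-1)\le1-2\delta$. In particular, $\delta<1/2$ and $4\delta/(1-2\delta)<\mu$.

By (6), $1+u(Y)-u(X)\le1/(1-w(Y))$. Adding the first inequality of (7) yields
$$
u(B)\le\frac4{1-4\delta^2}-1=3+\frac{4\delta}{1-2\delta}\cdot\frac{4\delta}{1+2\delta}<3+\mu,
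$$
a contradiction. ∎

The next theorem recovers the factor $1/2$ in the limit. Nash optimality excludes profitable cycles of small value in the exchange graph. We show that, after deleting items of small total value, no cycle is substantially profitable. The proof cuts long cycles into segments, as in [5], and deletes light breadth-first layers, as in region growing [11].

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is an integer $k=O(\varepsilon^{-5})$, depending only on $\varepsilon$, with the following property. For additive valuations under any matroid, every complete Max-NSW allocation is $\frac1{2+7\varepsilon}$-EF$k$.*

*Proof.* Set
$$
\theta=\varepsilon^2/16,\qquad L=\lceil 25/(\theta\varepsilon)\rceil,\qquad \eta=\theta/L,\qquad k=\lfloor1+4/\eta\rfloor .
$$
Call an item $g$ *heavy* if $u(g)>\eta$, and *light* otherwise. The set $A$ has at most $1/\eta$ heavy items. By Theorem 2, $B$ has at most $1+3/\eta$.

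Define $\gamma(a)=-u(a)$ for $a\in A$, and $\gamma(b)=u(b)-(1+\varepsilon)w(b)$ for $b\in B$. Let $V$ consist of the light items of $A$ and the light items $b\in B$ with $\gamma(b)\ge0$. On $V$ we have $|\gamma|\le u\le\eta$. Theorem 2 gives $u(V)\le1+3+\eta\le5$.

**Claim 1.** *Every cycle $Z$ of $G$ with $u(Z)\le\varepsilon$ has $\gamma(Z)\le0$.*

Otherwise, Lemma 2(b) gives an exchange $(X,Y)$ for which $d=u(Y)-u(X)$ satisfies $(1+\varepsilon)w(Y)<d\le\varepsilon$. But (6) gives $d\le(1+d)w(Y)\le(1+\varepsilon)w(Y)$, a contradiction.

**Claim 2.** *There is a set $K\subseteq V\cap B$ with $u(K)\le\varepsilon$ such that every cycle $Z$ of $G[V\setminus K]$ has $\gamma(Z)\le\varepsilon u(Z)$.*

We maintain a set $K$ and a partition of $V$ such that every cycle of $G[V\setminus K]$ lies within one part. Initially $K=\emptyset$ and $V$ is the only part. Suppose some cycle $Z$ of $G[V\setminus K]$, lying in a part $Q$, has $\gamma(Z)>\varepsilon u(Z)$. We show how to split $Q$.

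By Claim 1, $u(Z)>\varepsilon$. Cut $Z$ into vertex-disjoint subpaths, ending each as soon as its $u$-weight reaches $\varepsilon/4$, and attach any remainder to the last one. Each subpath has $u$-weight in $[\varepsilon/4,3\varepsilon/4]$. One of them, say $R$, has
$$
\gamma(R)>\varepsilon u(R)\ge4\theta .
$$
Let $R^-$ and $R^+$ be the shortest initial and final subpaths of $R$ with $u$-weight at least $\theta$. They are disjoint, since $2(\theta+\eta)<\varepsilon/4$.

Take $g\in R^-$ and $h\in R^+$. The subpath of $R$ from $g$ to $h$ omits $u$-weight less than $\theta$ at each end, so its $\gamma$-weight exceeds $2\theta$. Suppose $G[Q]$ had a path from $h$ to $g$ with at most $2L$ arcs. Its inner vertices would have $u$-weight at most $2L\eta=2\theta$. The two paths would then form a closed walk with positive $\gamma$-weight and with $u$-weight at most $3\varepsilon/4+2\theta\le\varepsilon$. Decomposing this walk into cycles contradicts Claim 1.

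So in $G[Q]$, every vertex of $R^-$ is at distance more than $2L$ from $R^+$, where unreachable vertices have infinite distance. For $0\le t<L$, let $S_t$ be the set of vertices at distance $2t$ or $2t+1$ from $R^+$. These sets are disjoint, so some $t$ has $u(S_t)\le5/L$.

Add $S_t\cap B$ to $K$. Split $Q$ into the set $Q_1$ of vertices at distance at most $2t$ and the set $Q_2=Q\setminus Q_1$. An arc from $Q_1$ to $Q_2$ has both ends in $S_t$, and one of them lies in $B$. The arc therefore meets $K$, and the invariant is preserved.

Since $R^+\subseteq Q_1$ and $R^-\subseteq Q_2$, every part created has $u$-weight at least $\theta$. The process thus stops after at most $5/\theta$ splits, with $u(K)\le25/(\theta L)\le\varepsilon$. This proves Claim 2.

Now apply Lemma 1 with $A'=V\cap A$ and $B'=(V\cap B)\setminus K$. It gives an exchange $(X,Y)$ inside $V\setminus K$ with $|B'\setminus Y|\le1/\eta$. By Lemma 2(a) and Claim 2,
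$$
\gamma(Y)-u(X)=\gamma(X\cup Y)\le5\varepsilon ,
$$
so $\gamma(Y)\le1+5\varepsilon$.

Let $T$ consist of $B'\setminus Y$ and the heavy items of $B$. Then $|T|\le k$. Every item of $B\setminus T$ lies in $Y$, lies in $K$, or has negative $\gamma$-weight. Hence $\gamma(B\setminus T)\le1+6\varepsilon$, and
$$
u(B\setminus T)=\gamma(B\setminus T)+(1+\varepsilon)w(B\setminus T)\le2+7\varepsilon. \qquad∎
$$

The limit $1/2$ cannot be raised for any fixed $k$, because the Max-NSW allocation in Lemma 4 with $p=1$ is complete.

### 4.2 Submodular Valuations

In this subsection disposal is free. A monotone submodular valuation $v$ has *curvature at most* $c\in[0,1]$ if $v(S+g)-v(S)\ge(1-c)v(\{g\})$ whenever $g\notin S$ [6]. Additive valuations have $c=0$, and $c=1$ covers all monotone submodular valuations.

**Lemma 7.** *For every $c\in[0,1]$ and $\varepsilon>0$, there is a two-agent instance with a uniform matroid and curvature at most $c$ whose unique Max-NSW allocation is not $(\frac1{2+c}+\varepsilon)$-EF1.*

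*Proof.* Let $M=A\cup B$ with $A,B$ disjoint of size $h$, and allow bundles of at most $h$ items. For a set $S$, write $y=|S\cap A|/h$ and $x=|S\cap B|/h$. Define
$$
v_1(S)=y+(2+c)x-cxy,\qquad v_2(S)=x .
$$
The marginals of $v_1$ are $(1-cx)/h$ on $A$ and $(2+c-cy)/h$ on $B$. They are nonnegative and nonincreasing, and never fall below $1-c$ times their initial values.

If agent 1 receives $S$, then $y\le1-x$. The product is therefore at most $(1+x+cx^2)(1-x)\le1-x^3$, and it equals $1$ only for $(A,B)$. There, $v_1(A)=1$ and $v_1(B-g)=(2+c)(1-1/h)$ for all $g\in B$. Take $h$ large. ∎

The matching guarantee adapts the local search analysis of Fisher et al. [10].

**Theorem 4.** *For monotone submodular valuations of curvature at most $c$ under any matroid, every Max-NSW allocation is $\frac1{2+c}$-EF1 and PO.*

*Proof.* Pad $A$ and $B$ to bases. By the matching fact in Section 2.1, there is a bijection $\sigma:B\to A$ with $A-\sigma(b)+b$ independent for every $b\in B$.

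Put $\lambda_a=1-u(A-a)$ and $\omega_b=1-w(B-b)$. By submodularity, $\sum_{a\in A}\lambda_a\le1$ and $\sum_{b\in B}\omega_b\le1$. Define
$$
d_b=\max\{0,\ u(A+b)-1-\lambda_{\sigma(b)}\},
$$
and let $g\in B$ maximize $d_b$.

If $d_b>0$, submodularity gives $u(A-\sigma(b)+b)\ge1+d_b$, so (1) gives $(1+d_b)(1-\omega_b)\le1$. Hence $d_b\le(1+d_g)\omega_b$ for every $b\in B$. Summing over $B$ and subtracting $d_g$ yields $\sum_{b\ne g}d_b\le1$. Therefore
$$
u\bigl(A\cup(B-g)\bigr)\le1+\sum_{b\ne g}\bigl(u(A+b)-1\bigr)\le1+\sum_{b\ne g}\bigl(d_b+\lambda_{\sigma(b)}\bigr)\le3 .
$$
By the curvature bound, the left-hand side is at least
$$
u(B-g)+(1-c)\sum_{a\in A}u(\{a\})\ge u(B-g)+1-c .
$$
Thus $u(B-g)\le2+c$, and Lemma 3 completes the proof. ∎

## 5 Conclusions and Future Directions

The factor $1/2$ for additive valuations under matroids is the first case of two families of guarantees. One is $1/r_p$ for additive valuations under $p$-extendible systems. The other is the tight factor $1/(2+c)$ for submodular valuations under matroids. For complete allocations with additive valuations under arbitrary matroids, Max-NSW can violate $1/2$-EF1, but it comes arbitrarily close to the factor $1/2$ once a constant number of items may be removed.

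Three questions remain: (i) the exact factor between $1/r_p$ and $1/s_p$ for $p\ge2$; (ii) the exact EF1 factor of complete Max-NSW allocations, which lies in $[1/3,10/21]$; and (iii) whether these allocations are exactly $1/2$-EF$k$ for some constant $k$.
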